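# How Many Hermite or Laguerre Coefficients Are Needed to Estimate the Derivatives of a Density?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Hermite and Laguerre projection estimators of the $d$th derivative of a density use $m$ empirical coefficients, although their risk behaves as if the dimension were $\sqrt m$. We ask how many of these coefficients are needed. For bounded observations, we show that the estimator can be rebuilt to accuracy $\delta$ from $O(\sqrt m+\log(1/\delta))$ coefficients, and we find the sharp constant in front of $\sqrt m$. Below an explicit threshold on the support, the coefficients indexed by perfect squares suffice. For classes defined by a regularity index and a tail index, we find the order of the least number of empirical means with which an affine estimator attains the minimax rate. For smaller budgets we compute the exact asymptotic minimax risk. An explicit subset of the Hermite or Laguerre coefficients attains it, so that no other basis does better, even by a constant factor.

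**Keywords:** derivatives of a density, Hermite basis, Laguerre basis, sampling inequality, exact minimax constant

## 1. INTRODUCTION

### 1.1. Motivations and Content

We observe an i.i.d. sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R$ or $\mathbb R^+$. With $(\varphi_j)$ the Hermite or the Laguerre basis, Comte, Duval and Sacko [5] estimate $f^{(d)}$ by

$$\widehat f_{m,(d)}=\sum_{j<m}\widehat a_j^{(d)}\varphi_j,\qquad \widehat a_j^{(d)}=\frac{(-1)^d}{n}\sum_{i=1}^n\varphi_j^{(d)}(X_i).\tag{1}$$

If $f^{(d)}$ has regularity $s$, the squared bias is $O(m^{-s})$ and the variance has order $m^{d+1/2}/n$. The choice $m_n=n^{2/(2s+2d+1)}$ then gives the rate $n^{-2s/(2s+2d+1)}$.

Two features of (1) are put forward in [5], following [3]: it is parsimonious, and its effective dimension is $\sqrt m$. There is a tension between them, since $m_n$ is the square of the number of coefficients used by a trigonometric estimator on an interval. Can one keep the basis and compute only about $\sqrt m$ of the coefficients? If so, which ones, and what is lost? Our answer has three parts.

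(1) For bounded observations, essentially nothing is lost. For instance, suppose that the data lie in $[-A,A]$, or in $[0,A^2]$ in the Laguerre case, with $A<\pi/\sqrt8$. Then (1) is, up to an error $\delta$, a fixed linear function of the first $\sqrt m+O(\log(m/\delta))$ terms of the sequence $\widehat a^{(0)}_0,\widehat a^{(0)}_1,\widehat a^{(0)}_4,\widehat a^{(0)}_9,\dots$. The threshold $\pi/\sqrt8$ is sharp.

(2) Under a tail condition of order $r>s$, the minimax rate is attained with $O(m_n^{(1+s/r)/2})$ coefficients. No affine estimator attains it with a smaller order of empirical means. The exponent moves from $1/2$ for compact support towards $1$ for the Sobolev balls used in [5].

(3) When fewer empirical means are allowed, we find the minimax risk of affine estimators with its exact constant. The constant is the same whether the means are arbitrary or must be taken among the $\widehat a_j^{(d)}$.

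Several lines of work are related. On a bounded interval, [11] studies Riesz bases made of solutions of a Sturm–Liouville equation, of which Hermite functions are an instance. Necessary sampling densities go back to [13]. The idea of deriving sampling theorems from Wirtinger's inequality is borrowed from [9, 10], see also [12]. We apply it to the index $j$ of the expansion.

If $j\mapsto\langle f^{(d)},\varphi_j\rangle$ is viewed as a function on $\mathbb N$, the general theorem of [7] shows that some set of noiseless coefficients has the optimal order of error, provided that the widths of the class are square summable. It gives neither an explicit set nor the sharp constant. We obtain both, without summability and from empirical coefficients. Our result may be compared with the optimality of spline interpolation on an interval [14]. Phase space volumes like the one in (5) below govern entropy and minimax risk in [1]. Orders of error for differentiation from perturbed Hermite coefficients are studied in [17]. To our knowledge, the three statements above are new.

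We recall the bases in the rest of this section. Section 2 introduces the index sets and the estimator, and gives the upper and lower bounds. Section 3 treats the perfect squares, an index set common to all classes, and nonlinear estimators. Proofs are in Section 4 and Appendix A, and the classical inequalities we use are in Appendix B.

### 1.2. Notations and Definition of the Bases

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathbb L^2$ or $\ell^2$, and $|J|$ for the cardinality of a set $J$.

**1.2.1. The Laguerre basis.** Let $\ell_j(x)=\sqrt2\,\mathrm L_j(2x)e^{-x}$ on $\mathbb R^+$, where $\mathrm L_j$ is the Laguerre polynomial. We have $\ell_j'=-\ell_j-2\sum_{i<j}\ell_i$. In this case we set
$$\varphi_j=\ell_j,\qquad \tau(x)=\sqrt x,\qquad\sigma=1.$$

**1.2.2. The Hermite basis.** Let $h_j(x)=(2^jj!\sqrt\pi)^{-1/2}\mathrm H_j(x)e^{-x^2/2}$ on $\mathbb R$. We have $\sqrt2h_j'=\sqrt jh_{j-1}-\sqrt{j+1}h_{j+1}$. In this case we set
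$$\varphi_j=(-1)^{\lfloor j/2\rfloor}h_j,\qquad\tau(x)=|x|,\qquad\sigma=2.$$
The signs do not affect (1).

**1.2.3. Common properties.** In both cases $(\varphi_j)$ is an orthonormal basis, $\|\varphi_j\|_\infty\le\sqrt2$, and $N\varphi_j=j\varphi_j$, where

$$N=\tfrac12(-\partial_x\,x\,\partial_x+x-1)\ \ \text{(Laguerre)},\qquad N=\tfrac12(-\partial_x^2+x^2-1)\ \ \text{(Hermite)}.\tag{2}$$

Write $a_j=a_j(G)=\langle G,\varphi_j\rangle$ and $a_{-1}=0$. If $G$ and $\tau G$ belong to $\mathbb L^2$, then

$$\|\tau G\|^2=\sum_{j\ge-1}(Ba)_j^2,\qquad (Ba)_j=\frac{\sqrt{j+\sigma}\,a_{j+\sigma}-\sqrt{j+1}\,a_j}{\sqrt2}.\tag{3}$$

This is Parseval's identity. In the Hermite case, it is applied to $xG$. In the Laguerre case, it is applied to $\sqrt xG$ in the basis $(\ell_{j,(1)})$ of Appendix B.2, which satisfies $\sqrt x\,\ell_{j,(1)}=\sqrt{(j+1)/2}\,(\ell_j-\ell_{j+1})$.

## 2. ESTIMATION FROM A SUBSET OF THE COEFFICIENTS

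### 2.1. Assumptions and Regularity Classes

Let $d\ge1$. We denote by $\mathcal P$ the convex set of densities satisfying the following assumptions, which correspond to those of [5].

(**A**1) $f^{(d-1)}$ is locally absolutely continuous and $f^{(d)}\in\mathbb L^2$.

(**A**2) $f,\dots,f^{(d-1)}$ are bounded.

(**A**3) In the Laguerre case, $f,\dots,f^{(d-1)}$ vanish at $0$.

For $f\in\mathcal P$, integration by parts gives $\mathbb E[\widehat a_j^{(d)}]=a_j(f^{(d)})$ (Lemma 2.1 in [5]).

Fix $A>0$, $s>0$ and $r\in(s,\infty]$ with $r\ge2/\sigma$. Define

$$\mathcal E(G)=\sum_{j\ge0}j^sa_j(G)^2+\int\Big(\frac{\tau(x)}A\Big)^{2r}G(x)^2dx.\tag{4}$$

For $r=\infty$, the integral is $0$ if $G$ vanishes on $\{\tau>A\}$, and $+\infty$ otherwise. The sum defines the Sobolev–Hermite and Sobolev–Laguerre balls, and the integral controls the tails.

Both $\sum_{j\ge1}a_j(G)^2$ and $\|G\mathbf 1_{\tau>A}\|^2$ are at most $\mathcal E(G)$, so that $\|G\|^2\le C\mathcal E(G)$. Hence $\mathcal H=\{G\in\mathbb L^2:\mathcal E(G)<\infty\}$ is a Hilbert space, whose scalar product we denote by $\mathcal E(\cdot,\cdot)$. Our class is

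$$\mathcal F=\{f\in\mathcal P:\ \mathcal E(f^{(d)})\le D\},\qquad D>D_*:=\inf_{f\in\mathcal P}\mathcal E(f^{(d)}).$$

The regularity is put on $f^{(d)}$, so our $s$ plays the role of $s-d$ in [5]. The results involve the constants

$$\theta=\frac{2rs}{r+s},\qquad\beta=\int_0^1(1-y^{2s})^{\frac1{2r}}dy=\frac{\Gamma(1+\frac1{2s})\Gamma(1+\frac1{2r})}{\Gamma(1+\frac1{2s}+\frac1{2r})},\qquad\kappa=\frac{\sqrt8}{\pi}\beta A.\tag{5}$$

For $r=\infty$, they read $\theta=2s$ and $\beta=1$.

### 2.2. Index Sets and a Sampling Inequality

Let $J\subset\mathbb N$ contain $0,\dots,\sigma-1$. The *successor* $p^+$ of $p\in J$ is the next element of $J$ congruent to $p$ modulo $\sigma$, if there is one. We then put $L_p=(p^+-p)/\sigma$. For a sequence $z$, let
$$|z|_J^2=\sum_pL_p\,(z_p^2+z_{p^+}^2),$$
where the sum is over the $p\in J$ that have a successor. We abbreviate $|a(G)|_J$ to $|G|_J$.

Let $\rho=(\rho_j)$ be a positive nonincreasing sequence and let $m\in[2,\infty]$. We call $J$ *$(\rho,m)$-dense* if $p\in J$ has a successor exactly when $p<m$, and if for each such $p$

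$$L_p=1\qquad\text{or}\qquad\sqrt{2(p+1)}\,\sin\frac{\pi}{2L_p}\ge\rho_p.\tag{6}$$

An explicit example, denoted by $J(\rho,m)$, is obtained by starting from $0,\dots,\sigma-1$ and iterating, as long as $p<m$,

$$p^+=p+\sigma\left\lfloor\frac{\pi}{2\arcsin\min\{1,\ \rho_p/\sqrt{2(p+1)}\}}\right\rfloor.\tag{7}$$

All our upper bounds rest on the following inequality.

**Theorem 2.1.** *If $J$ is $(\rho,m)$-dense and $G,\tau G\in\mathbb L^2$, then*

$$\Big(\sum_{j<m}\rho_j^2\,a_j(G)^2\Big)^{1/2}\le\|\tau G\|+\Big(\rho_0+\frac12\Big)|G|_J.\tag{8}$$

For example, take $m=\infty$ and a constant $\rho>A$. A function supported in $\{\tau\le A\}$ then satisfies $(\rho-A)\|G\|\le(\rho+\frac12)|G|_J$, so it is stably determined by its coefficients on $J$.

### 2.3. Estimator and Risk Bound

Fix $\varepsilon\in(0,1]$. For real $m\ge2$, set

$$R=Am^{\frac s{2r}},\qquad\rho_j=R\big(\varrho(j/m)+\varepsilon\big),\qquad\varrho(u)=(1-u^s)_+^{\frac1{2r}},\qquad\lambda=\Big(\frac{4+1/A}{\varepsilon}\Big)^2,\tag{9}$$

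with $\varrho\equiv1$ if $r=\infty$. Given a $(\rho,m)$-dense set $J$, define

$$\widetilde f_{J,(d)}=\underset{G\in\mathcal H}{\operatorname{argmin}}\Big\{\lambda\,|a(G)-\widehat a^{(d)}|_J^2+m^{-s}\mathcal E(G)\Big\}.\tag{10}$$

This estimator is a linear function of $(\widehat a_p^{(d)})_{p\in J}$. It does not depend on $D$.

**Theorem 2.2.** *There is a constant $C$ such that, as $m\to\infty$, uniformly in $n$ and in the $(\rho,m)$-dense set $J$,*

$$\sup_{f\in\mathcal F}\mathbb E\big[\|\widetilde f_{J,(d)}-f^{(d)}\|^2\big]\le(D-D_*+o(1))\,m^{-s}+C\frac{m^{d+1/2}}n.\tag{11}$$

*Moreover,*

$$|J(\rho,m)|\sim(1+\varepsilon/\beta)\,\kappa\,m^{s/\theta},\qquad\text{where}\quad \frac s\theta=\frac12\Big(1+\frac sr\Big)<1.\tag{12}$$

Thus the two terms of the risk bound have the same orders as for (1), while the proportion of coefficients used tends to zero.

### 2.4. Lower Bound and Exact Constant

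We compare (10) with all the affine estimators built on $k$ empirical means,

$$\widehat F=v_0+\sum_{l=1}^k\Big(\frac1n\sum_{i=1}^n\psi_l(X_i)\Big)v_l,\tag{13}$$

where the $\psi_l$ are bounded measurable functions and $v_l\in\mathbb L^2$. These functions are deterministic, but may depend on $n$, $k$ and $\mathcal F$. This covers linear spline and wavelet estimators, binned kernel estimators, and projections on rescaled Hermite or Laguerre bases, with or without shrinkage.

Let $\mathcal R_{n,k}$ be the infimum of $\sup_{f\in\mathcal F}\mathbb E\|\widehat F-f^{(d)}\|^2$ over the estimators (13). Let $\mathcal R^\varphi_{n,k}$ be the same infimum when the $k$ means must be chosen among the $\widehat a_j^{(d)}$. Finally, put
$$k_n=m_n^{s/\theta}=n^{\frac{1+s/r}{2s+2d+1}}.$$

**Theorem 2.3.** (i) *There are $c,C>0$ such that, for $n$ and $k$ large enough,*
$$c\big(k^{-\theta}+n^{-\frac{2s}{2s+2d+1}}\big)\le\mathcal R_{n,k}\le\mathcal R^\varphi_{n,k}\le C\big(k^{-\theta}+n^{-\frac{2s}{2s+2d+1}}\big).$$
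*The lower bound $cn^{-2s/(2s+2d+1)}$ holds for all estimators based on the full sample.*

(ii) *If $k\to\infty$ and $k=o(k_n)$, then*

$$\mathcal R^\varphi_{n,k}\sim\mathcal R_{n,k}\sim(D-D_*)\Big(\frac\kappa k\Big)^{\theta}.\tag{14}$$

By (i), an affine estimator can attain the minimax rate if and only if $k$ is at least of order $k_n$. By (ii), below that budget the coefficients of the fixed, unscaled basis are asymptotically as good as any $k$ empirical means designed for the class. The value (14) is approached by (10) with the sets (7), by taking $\varepsilon$ small.

**Remark 1.** *The tail condition cannot be dropped. For $s\ge2/\sigma$ and $D$ large, the ball $\{f\in\mathcal P:\sum_jj^sa_j(f^{(d)})^2\le D\}$ contains $\mathcal F$ for every $r>s$. An affine estimator with rate $n^{-2s/(2s+2d+1)}$ on this ball therefore needs $m_n^{1-o(1)}$ empirical means.*

## 3. FURTHER QUESTIONS

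### 3.1. Recovering the Projection Estimator from the Perfect Squares

For bounded observations we can reproduce (1) itself, sample by sample, with no regularity assumption.

**Theorem 3.1.** (i) *Let $d\ge0$. Suppose that either $J=J(\rho,\infty)$ with a constant $\rho>A$, or $J=\{0,1,4,9,\dots\}$ and $\rho:=\pi/\sqrt8>A$. There is a constant $C$ with the following property. For every integer $m\ge2$ and every $\delta\in(0,1]$, there are an initial segment $J'$ of $J$ and deterministic functions $v_p$ such that*
$$|J'|\le\frac{\sqrt8}\pi\rho\sqrt m+C\log\frac m\delta,\qquad\Big\|\widehat f_{m,(d)}-\sum_{p\in J'}\widehat a_p^{(0)}v_p\Big\|\le\delta,$$
*for all $n$ and all samples contained in $\{\tau\le A\}$.*

(ii) *Let $d\ge1$. If an estimator* (13) *satisfies $\|\widehat F-\widehat f_{m,(d)}\|\le1$ for all samples contained in $\{\tau\le A\}$, then $k\ge(1-o(1))\frac{\sqrt8}\pi A\sqrt m$ as $m\to\infty$.*

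In particular, the conclusion of (i) fails for the squares when $d\ge1$ and $A>\pi/\sqrt8$.

Since (i) holds for every sample, it also applies to the data-driven dimension $\widehat m_n$ of [5]. Once $\widehat m_n$ is selected, the adaptive estimator is described to within $1/n$ by $O(\sqrt{\widehat m_n}+\log n)$ empirical coefficients.

### 3.2. One Index Set for All Classes

The sets of Section 2.3 depend on $(s,r,A)$. Geometrically spaced indices serve for all values of these parameters, at the cost of a logarithm in the budget.

**Proposition 3.1.** *For $h\ge2$, let $J_h$ be generated from $0,\dots,\sigma-1$ by $p^+=p+\sigma\max(1,\lfloor p/h\rfloor)$, as long as $p<h^2$. Then $|J_h|\le Ch\log h$. For each class $\mathcal F$, and for $n,h$ large, a linear function of $(\widehat a^{(d)}_p)_{p\in J_h}$ has maximal risk $O(h^{-\theta}+n^{-2s/(2s+2d+1)})$.*

The reconstruction still uses $(s,r,A)$. We do not study a data-driven choice of these parameters.

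### 3.3. Nonlinear Estimators

Some restriction on the estimators is needed in Theorem 2.3, because one empirical mean, known with infinite precision, can encode a whole histogram. Finite precision is an alternative to the affine form (13).

**Proposition 3.2.** *For $b$ large enough, every estimator taking at most $2^b$ values has maximal risk over $\mathcal F$ at least $cb^{-\theta}$.*

Hence an arbitrary function of $k$ statistics, each recorded with $O(\log n)$ bits, can attain the minimax rate only if $k\ge ck_n/\log n$.

## 4. PROOFS

The letters $c$ and $C$ stand for positive constants, not always the same, which do not depend on $m$, $n$, $k$, $J$ or $f$. In Section 4.4 they may depend on $\rho$. We put $\omega=R\sqrt m=Am^{s/\theta}$. Since $r>s$, we have $R^2/m\to0$ as $m\to\infty$.

### 4.1. Proof of Theorem 2.1

We first show that

$$\sum_{j\ge0}\frac{j+1}2(a_{j+\sigma}-a_j)^2\le\|\tau G\|^2+\frac{a_0^2}4.\tag{15}$$

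In the Laguerre case, this follows at once from (3). In the Hermite case, put $x=\sqrt{j+1}$ and $y=\sqrt{j+2}$. Then
$$2(Ba)_j^2=xy(a_{j+2}-a_j)^2+\frac{y\,a_{j+2}^2-x\,a_j^2}{x+y}\ge(j+1)(a_{j+2}-a_j)^2+\frac{a_{j+2}^2-a_j^2}2.$$
Summing over $j\ge0$ and adding $2(Ba)_{-1}^2=a_1^2$ gives (15).

The blocks $I_p=\{p,p+\sigma,\dots,p^+-\sigma\}$, for $p\in J$ and $p<m$, are disjoint and cover $\{j<m\}$. On $I_p\cup\{p^+\}$, write $a=a'+a''$, where $a'$ is affine in $j$ and $a''$ vanishes at $p$ and $p^+$.

The increments of $a'$ are constant, and those of $a''$ sum to zero, so they are orthogonal. By (B.1) and (6),
$$\sum_{j\in I_p}\frac{j+1}2(a_{j+\sigma}-a_j)^2\ge2(p+1)\sin^2\!\Big(\frac\pi{2L_p}\Big)\sum_{j\in I_p}(a_j'')^2\ge\sum_{j\in I_p}\rho_j^2(a_j'')^2.$$
When $L_p=1$, the last inequality holds because $a''=0$. We also have $\sum_{I_p}(a_j')^2\le L_p(a_p^2+a_{p^+}^2)$.

By the triangle inequality and (15), the left side of (8) is at most $\|\tau G\|+|a_0|/2+\rho_0|G|_J$. Since $|a_0|\le|G|_J$, the theorem follows. □

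### 4.2. Proof of Theorem 2.2

Consider the Hilbert norm on $\mathcal H$ given by $[G]^2=m^{-s}\mathcal E(G)+\lambda|G|_J^2$. The main step is the following lemma.

**Lemma 4.1.** *As $m\to\infty$, uniformly in $G\in\mathcal H$ and in the $(\rho,m)$-dense set $J$, we have $\|G\|^2\le(1+o(1))[G]^2$.*

**4.2.1. Proof of Lemma 4.1.** Put $V=(\tau/R)^2$, and define $\Phi$ on $\mathbb R^+$ as follows.

- If $r<\infty$, let $\Phi(y)=y^r$ for $y\le1$ and $\Phi(y)=1+r(y-1)$ for $y>1$.
- If $r=\infty$, let $\Phi(y)=(y-1)_+/\varepsilon$.

The function $\Phi$ is nonnegative, convex and nondecreasing. For $G\in\mathcal H$,

$$\sum_j(j/m)^sa_j(G)^2+\int\Phi(V)G^2\le m^{-s}\mathcal E(G),\qquad\|\sqrt VG\|^2\le\|G\|^2+m^{-s}\mathcal E(G).\tag{16}$$

*Step 1: functions with low indices.* Let $u\le1$ and let $H$ be a combination of the $\varphi_j$ with $j<um$. We claim that

$$\int\Phi(V)H^2+\lambda|H|_J^2\ge(1-u^s)\|H\|^2.\tag{17}$$

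We may assume that $\|H\|=1$ and $\lambda|H|_J^2<1$. As $R\ge A$, we have $(\rho_0+\frac12)/R\le2+\frac1{2A}=\varepsilon\sqrt\lambda/2$. Dividing (8) by $R$ thus gives $\|\sqrt VH\|\ge\varrho(u)+\varepsilon/2$. By Jensen's inequality,
$$\int\Phi(V)H^2\ge\Phi\big((\varrho(u)+\varepsilon/2)^2\big)\ge1-u^s.$$

*Step 2: commutators.* Let $\chi$ be a bounded Lipschitz function, constant on $[1,\infty)$. It acts on sequences by multiplication by $\chi(j/m)$, and on functions through their coefficients. By (3),
$$(B\chi a-\chi Ba)_j=\sqrt{\frac{j+\sigma}2}\,\Big(\chi\Big(\frac{j+\sigma}m\Big)-\chi\Big(\frac jm\Big)\Big)a_{j+\sigma}.$$
This vanishes for $j\ge m$, so that

$$\|B\chi a-\chi Ba\|\le Cm^{-1/2}\|a\|.\tag{18}$$

Let $S$ be the multiplication by $(1+V)^{-1}$. For $G_1,G_2$ of norm one, put $H_i=SG_i$. Identifying functions with their coefficients, we have $\|H_i\|\le1$ and $\|BH_i\|\le R$. By (3) and (18),
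$$\langle(\chi S-S\chi)G_1,G_2\rangle=R^{-2}\big(\langle B\chi H_1,BH_2\rangle-\langle BH_1,B\chi H_2\rangle\big)=O(1/\omega).$$
A continuous function $\Psi$ with compact support in $[0,\infty)$ is a uniform limit of polynomials in $1/(1+y)$. Therefore

$$\|\chi\Psi(V)-\Psi(V)\chi\|_{\rm op}\to0.\tag{19}$$

*Step 3: localization.* We adapt the IMS localization method (see [6]). Fix an integer $q\ge3$ and put $u_i=(i/q)^{1/s}$ for $0\le i\le q$. Choose Lipschitz functions $\chi_0,\dots,\chi_q\ge0$ with $\sum\chi_i^2=1$, such that $\chi_i=0$ on $[u_{i+1},\infty)$ for $i<q$, and $\chi_i=0$ on $(-\infty,u_{i-1}]$ for $i>0$. Put $G_i=\chi_iG$. Each $G_i$ differs from $0$ or from $G$ by a finite combination of the $\varphi_j$, so $\tau G_i\in\mathbb L^2$.

We use (17) with $u=u_{i+1}$ when $i<q$, and the bound $(j/m)^s\ge(i-1)/q$ on the coefficients of $G_i$. For every $i$, this gives
$$\sum_j(j/m)^sa_j(G_i)^2+\int\Phi(V)G_i^2+\lambda|G_i|_J^2\ge(1-2/q)\|G_i\|^2.$$
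On summing over $i$, each term except the integral becomes the corresponding term for $G$.

For the integral, write $\Phi$ as an affine function with positive slope plus a compactly supported continuous function $\Psi$. By (18),
$$\Big(\sum_i\|\sqrt VG_i\|^2\Big)^{1/2}\le\|\sqrt VG\|+C\|G\|/\omega.$$
By (19), $\sum_i\int\Psi(V)G_i^2=\int\Psi(V)G^2+o(1)\|G\|^2$. Hence
$$\sum_i\int\Phi(V)G_i^2\le\int\Phi(V)G^2+o(1)\big(\|G\|^2+\|\sqrt VG\|^2\big).$$
With (16), we obtain $(1-2/q-o(1))\|G\|^2\le(1+o(1))[G]^2$. As $q$ is arbitrary, the lemma follows. □

**4.2.2. The variance.** Write $\widetilde f_{J,(d)}=T\widehat a^{(d)}$. The linear map $T$ is characterized by the normal equations
$$[Tz,H]=\lambda\langle z,a(H)\rangle_J,\qquad H\in\mathcal H,$$
where $[\cdot,\cdot]$ and $\langle\cdot,\cdot\rangle_J$ are the bilinear forms associated with $[\cdot]$ and $|\cdot|_J$. Taking $H=Tz$ gives $[Tz]^2\le\lambda|z|_J^2$.

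By Lemma 4.1, for large $m$ the variance is at most
$$2\lambda\,\mathbb E|\widehat a^{(d)}-a(f^{(d)})|_J^2\le\frac{2\lambda}n\,\mathbb E\big|(\varphi_j^{(d)}(X_1))_j\big|_J^2.$$
We conclude with the next lemma, proved in Appendix A.

**Lemma 4.2.** *For $f\in\mathcal F$ and $J$ $(\rho,m)$-dense, $\mathbb E|(\varphi_j^{(d)}(X_1))_j|_J^2\le Cm^{d+1/2}$.*

**4.2.3. The bias.** For $F\in\mathcal H$, let $e(F)=F-Ta(F)$. The normal equations give $[e(F),H]=m^{-s}\mathcal E(F,H)$. Taking $H=e(F)$ and using the Cauchy–Schwarz inequality, we get

$$m^s[e(F)]^2=\mathcal E(F,e(F))\le\mathcal E(F).\tag{20}$$

Let $F_*$ be the element of least norm in the closure, in $\mathcal H$, of the convex set $\{f^{(d)}:f\in\mathcal P\}\cap\mathcal H$. Then $\mathcal E(F_*)=D_*$. For $f\in\mathcal F$, we have $\mathcal E(F_*,f^{(d)}-F_*)\ge0$, and so $\mathcal E(f^{(d)}-F_*)\le D-D_*$.

By (20) and Lemma 4.1, along any sequence of sets $J$ with $m\to\infty$, the function $e(F_*)$ is bounded in $\mathcal H$ and tends to $0$ in $\mathbb L^2$. It therefore tends weakly to $0$ in $\mathcal H$, and (20) yields $m^s[e(F_*)]^2\to0$.

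Now write $e(f^{(d)})=e(f^{(d)}-F_*)+e(F_*)$. By (20) and Lemma 4.1, $\|e(f^{(d)})\|^2\le(D-D_*+o(1))m^{-s}$. This proves (11).

**4.2.4. The cardinality.** For $j<m$, let $p(j)$ be the first index of the block containing $j$. Then $|J(\rho,m)|=\sum_{j<m}1/L_{p(j)}+O(1)$.

Since $\rho_p\ge\varepsilon A$, condition (6) implies $L_p\le C\sqrt{p+1}$. Thus $j-p(j)=O(\sqrt m)$ and $j+1\le C(p(j)+1)$. Formula (7) gives $1/L_{p(j)}\le CR/\sqrt{j+1}$ for all $j<m$. Since $R/\sqrt m\to0$, it also gives
$$\frac1{L_{p(j)}}=(1+o(1))\frac{\sqrt2\,R\,(\varrho(j/m)+\varepsilon)}{\pi\sqrt j},$$
uniformly on $\eta m\le j<m$, for each $\eta>0$. Summing and letting $\eta\to0$, we find
$$|J(\rho,m)|\sim\frac{\sqrt2}\pi\omega\int_0^1\frac{\varrho(u)+\varepsilon}{\sqrt u}du=\frac{\sqrt8}\pi(\beta+\varepsilon)\omega,$$
which is (12). □

### 4.3. Proof of Theorem 2.3

**4.3.1. Upper bounds.** Define $m(k)$ by $(1+2\varepsilon/\beta)\kappa\,m(k)^{s/\theta}=k$. Use (10) with $m=\min(m(k),m_n)$ and $J=J(\rho,m)$. By (12), $|J|\le k$ when $n$ and $k$ are large.

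The variance term in (11) equals $C(m/m_n)^{s+d+1/2}m^{-s}$. This gives the upper bound in (i). If $k=o(k_n)$, this term is $o(m^{-s})$, and letting $\varepsilon\to0$ gives the upper bound in (14).

**4.3.2. Lower bound in $k$.** Put $\Lambda=R^{2/\sigma}$, so that $\tau(\Lambda y)=R\tau(y)$. The following lemma is proved in Appendix A.

**Lemma 4.3.** *Let $\eta\in(0,1)$. There are a compact set $K\subset\{0<\tau<1\}$ and, for large $m$, a linear space $\mathcal G_m$ of smooth functions with zero integral, supported in $\Lambda K$, such that $\dim\mathcal G_m\ge(1-\eta)\kappa m^{s/\theta}$ and, for $g\in\mathcal G_m$,*
$$\mathcal E(g^{(d)})\le(1+\eta)m^s\|g^{(d)}\|^2,\qquad\|g\|\le C\Big(\frac\Lambda\omega\Big)^{d}\|g^{(d)}\|,\qquad\|g\|_\infty\le C\Big(\frac\Lambda\omega\Big)^{d-\frac12}\|g^{(d)}\|.$$

Let $0<D'<D-D_*$. Choose $\eta$ small and $f_0\in\mathcal P$ such that $\mathcal E(f_0^{(d)})+(1+\eta)D'<D$. Let $\phi$ be a smooth density with compact support in $\{0<\tau<1\}$, positive on $K$, and put $\phi_\Lambda=\Lambda^{-1}\phi(\cdot/\Lambda)$. Consider

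$$f_{[g]}=(1-\gamma)f_0+\gamma\phi_\Lambda+g,\qquad g\in\mathcal G_m,\quad\|g^{(d)}\|^2\le D'm^{-s},\tag{21}$$

where $\gamma=C_1\Lambda m^{-s/2}(\Lambda/\omega)^{d-1/2}$. We check that these functions belong to $\mathcal F$ for large $m$.

By Lemma 4.3, $|g|\le\gamma\phi_\Lambda$ if the constant $C_1$ is large enough. Moreover $\gamma\to0$, because $\Lambda/\omega\to0$ and $r\ge2/\sigma$ makes $\Lambda m^{-s/2}$ bounded. Hence $f_{[g]}\in\mathcal P$.

In the variable $x/\Lambda$, the coefficients of $N/m$ and their derivatives are bounded on the support of $\phi$. Using $u^s\le1+u^{2l}$ for an integer $l\ge s/2$, we get
$$\mathcal E(\gamma\phi_\Lambda^{(d)})\le Cm^s\gamma^2\Lambda^{-2d-1}\le C\omega^{1-2d}\to0.$$
Finally, the functions $g^{(d)}$ in (21) are bounded in $\mathcal H$ and tend uniformly to $0$ in $\mathbb L^2$. By weak convergence, $\mathcal E(f_0^{(d)},g^{(d)})\to0$ uniformly in $g$. Consequently,
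$$\mathcal E(f_{[g]}^{(d)})\le\mathcal E(f_0^{(d)})+(1+\eta)D'+o(1)\le D.$$

Now consider an estimator (13), and define $m$ by $(1-\eta)\kappa m^{s/\theta}=k+1$. Since $\dim\mathcal G_m>k$, there is $g\in\mathcal G_m$ orthogonal to $\psi_1,\dots,\psi_k$, with $\|g^{(d)}\|^2=D'm^{-s}$. The estimator has the same expectation under $f_{[g]}$ and $f_{[-g]}$, while the two targets differ by $2g^{(d)}$. One of the two squared biases is therefore at least
$$D'm^{-s}=D'\Big(\frac{(1-\eta)\kappa}{k+1}\Big)^\theta.$$
This holds for every $n$. Letting $\eta\to0$ and $D'\to D-D_*$ gives the lower bound in (14), as well as the term $ck^{-\theta}$ in (i).

**4.3.3. Lower bound in $n$.** This part is standard. Take the spaces of Lemma 4.3 associated with $r=\infty$ and $\eta=1/2$, and let $m=m_n$. Then $\Lambda$ is fixed and $\dim\mathcal G_m\ge c\sqrt m$. For functions $G$ supported in $\{\tau\le A\}$, the integral in (4) is at most $\|G\|^2$, whatever $r$.

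Hence, for small fixed $\gamma$ and $c_1$, and for large $m$, the functions $f_{[g]}$ with $\|g^{(d)}\|\le c_1m^{-s/2}$ belong to $\mathcal F$. This ball contains at least $2^{\dim\mathcal G_m}$ points, including $0$, at mutual distance at least half its radius.

The Kullback divergence of $f_{[g]}^{\otimes n}$ from $f_{[0]}^{\otimes n}$ is at most
$$n\int g^2/f_{[0]}\le Cc_1^2\,nm^{-s-d}=Cc_1^2\sqrt m.$$
For $c_1$ small, Fano's method (Theorem 2.5 in [16]) gives the lower bound $cm_n^{-s}$ for all estimators. □

### 4.4. Proof of Theorem 3.1

Fix $A'\in(A,\rho)$.

**4.4.1. A stability inequality.** We show that, whenever $G,\tau G\in\mathbb L^2$,

$$\|G\|\le C\big(\|\tau G\mathbf 1_{\tau>A'}\|+|G|_J\big).\tag{22}$$

For $J=J(\rho,\infty)$, this follows from (8) and $\|\tau G\|\le A'\|G\|+\|\tau G\mathbf 1_{\tau>A'}\|$.

For the squares, the successor of $p=l^2$ is $(l+\sigma)^2$. Thus $L_p=2l+\sigma$, and $\sqrt{2(p+1)}\sin(\pi/(2L_p))\to\pi/\sqrt8$. Given $\rho'\in(A',\pi/\sqrt8)$, the set $J\cup\{0,\dots,j_0\}$ is therefore $(\rho',\infty)$-dense for $j_0$ large. So (22) holds with the extra term $C\sum_{j\le j_0}|a_j(G)|$ on the right.

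Suppose that (22) fails without this term. Then the right side of (22) tends to $0$ along a sequence of functions of norm one. A weak limit point $G$ of this sequence satisfies $\sum_{j\le j_0}|a_j(G)|>0$, vanishes on $\{\tau>A'\}$, and has $a_{l^2}(G)=0$ for all $l$. This contradicts the following lemma, proved in Appendix A.

**Lemma 4.4.** *Let $A'<\pi/\sqrt8$. If $G\in\mathbb L^2$ is supported in $\{\tau\le A'\}$ and $a_{l^2}(G)=0$ for all $l\ge0$, then $G=0$.*

**4.4.2. Approximation of the omitted basis functions.** Let $M\ge2$. Let $\nu$ be a signed measure on $\{\tau\le A\}$, of total variation at most one, such that $\int\varphi_pd\nu=0$ for all $p\in J\cap[0,M]$. Put
$$c_0=\min\{1,(A'-A)/2\},\qquad t=c_0/\sqrt M,\qquad G=\sum_je^{-tj}\Big(\int\varphi_jd\nu\Big)\varphi_j.$$

By (B.3), $|G|\le Ct^{-1}\exp(-(\tau-A)^2/(3t))$ on $\{\tau>A'\}$. Hence
$$\|\tau G\mathbf 1_{\tau>A'}\|\le Ce^{-c_0^2/t}=Ce^{-c_0\sqrt M}.$$
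Since $L_p\le C\sqrt{p+1}$ and $\|\varphi_p\|_\infty\le\sqrt2$,
$$|G|_J^2\le C\sum_{p>M}\sqrt p\,e^{-2tp}\le CMe^{-2c_0\sqrt M}.$$
By (22), it follows that, for $j\le M$,

$$\Big|\int\varphi_jd\nu\Big|\le e^{tj}\|G\|\le C\sqrt M\,e^{-c_0(\sqrt M-\sqrt j)}.\tag{23}$$

By the Hahn–Banach theorem, the right side of (23) bounds the uniform distance on $\{\tau\le A\}$ from $\varphi_j$ to the span of $\{\varphi_p:p\in J\cap[0,M]\}$.

**4.4.3. Proof of (i).** Take $\sqrt M=\sqrt{m+d}+h$ with $h>0$, and $J'=J\cap[0,M]$. By (23), each $\widehat a_i^{(0)}$ with $i<m+d$ is within $C\sqrt Me^{-c_0h}$ of a fixed linear combination of $(\widehat a^{(0)}_p)_{p\in J'}$.

By the differentiation formulas of Section 1.2, $\widehat a_j^{(d)}$ is a combination of the $\widehat a_i^{(0)}$, $i\le j+d$, whose coefficients have absolute sum at most $C(j+1)^d$. Substituting the approximations in (1) thus produces an error of norm at most $Cm^{d+1/2}\sqrt Me^{-c_0h}$. This is at most $\delta$ for $h=C'\log(m/\delta)$ with $C'$ large.

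For both choices of $J$, we have $\sqrt{p^+}-\sqrt p=\sigma\pi/(\sqrt8\rho)+O((p+1)^{-1/2})$. Summing along each of the $\sigma$ residue classes gives $|J'|=\frac{\sqrt8}\pi\rho\sqrt M+O(\log M)$, as required.

**4.4.4. Proof of (ii).** Apply Lemma 4.3 with $s=1$, $r=\infty$, and $(1-\eta)m$ in place of $m$. Suppose that $k<(1-\eta)^{3/2}\frac{\sqrt8}\pi A\sqrt m$. Then the test space contains a function $g$ orthogonal to all the $\psi_l$, with $\|g^{(d)}\|=1$.

We have $\sum_jja_j(g^{(d)})^2\le(1-\eta^2)m$, so that $\sum_{j<m}a_j(g^{(d)})^2\ge\eta^2$. On the other hand, apply the hypothesis to the sample $X_1=\dots=X_n=x$, and integrate $\widehat f_{m,(d)}-\widehat F$ against $g(x)dx$. The contribution of $\widehat F$ vanishes, and we obtain
$$\Big(\sum_{j<m}a_j(g^{(d)})^2\Big)^{1/2}\le\int|g|\le Cm^{-d/2}.$$
This is a contradiction for large $m$, and $\eta$ is arbitrary. □

### 4.5. Proof of Proposition 3.1

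For $p\ge2h$, we have $p^+\ge(1+\frac1{2h})p$. This gives $|J_h|\le Ch\log h$.

Take $\varepsilon=1$, so that $\rho_p\le2R$. Let $m$ be the largest number such that $m\le\min(m_n,h^2)$ and $2R\sqrt m\le h$. For $p<m$ with $L_p\ge2$,
$$\sqrt{2(p+1)}\sin\frac\pi{2L_p}\ge\frac{\sqrt p}{L_p}\ge\frac h{\sqrt m}\ge2R.$$
So the elements of $J_h$ below $m$, together with their successors, form a $(\rho,m)$-dense set. By (11), the risk is $O(m^{-s})=O(h^{-\theta}+m_n^{-s})$. □

### 4.6. Proof of Proposition 3.2

Use (21) with $(1-\eta)\kappa m^{s/\theta}=b$. The targets $f_{[g]}^{(d)}$ fill a Euclidean ball of dimension at least $b$ and squared radius $D'm^{-s}$. By comparison of volumes, $2^b$ balls of one third of that radius cannot cover it. Some target is therefore at squared distance at least $D'm^{-s}/9=cb^{-\theta}$ from every value of the estimator. □

## APPENDIX A. PROOFS OF AUXILIARY RESULTS

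### A.1. Proof of Lemma 4.2

With the notation of Section 4.2.4, $|z|_J^2=\sum_j(z_{p(j)}^2+z_{p(j)^+}^2)$, where $j$ runs over the union of the blocks. There $j\le Cm$, and both $p(j)$ and $p(j)^+$ are within $C\sqrt m$ of $j$.

**The Hermite case.** By (B.2), for every $x$,
$$\big|(\varphi_j^{(d)}(x))_j\big|_J^2\le Cm^d\sum_{j\le Cm}\Big(1+\big(|x^2-2j|-C\sqrt m\big)_+\Big)^{-1/2}\le Cm^{d+1/2}.$$

**The Laguerre case.** By (B.2), the same quantity is at most $Cm^{d+1/2}(1+x^{-d-1/2})$. It remains to bound $\mathbb E[X_1^{-d-1/2}]$ on $\mathcal F$.

Choose $q>2$ close to $2$, with conjugate exponent $q'$. The basis is orthonormal and uniformly bounded, so the Riesz–Thorin theorem and Hölder's inequality give
$$\|f^{(d)}\|_{\mathbb L^q}\le C\|a(f^{(d)})\|_{\ell^{q'}}\le C\Big(\sum_j(j+1)^sa_j(f^{(d)})^2\Big)^{1/2}\le C.$$
By (**A**3) and Taylor's formula, $f(x)\le Cx^{d-1/q}$. Since $1/2+1/q<1$, the moment is bounded. □

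### A.2. Proof of Lemma 4.3

Use the variable $t$ defined by $x=Rt$ in the Hermite case, and by $x=R^2t^2$, $t>0$, in the Laguerre case. Then $\tau=R|t|$, and $\partial_x=\Lambda^{-1}w(t)\partial_t$ with $w=1$ or $w=1/(2t)$, respectively. By (2),

$$\frac Nm=-\frac{\sigma^2}{8\omega^2}\Big(\partial_t^2+\frac{2-\sigma}t\partial_t\Big)+\frac{R^2t^2-1}{2m}.\tag{A.1}$$

**Construction.** Choose finitely many disjoint compact intervals $\Delta_i'$ in the part of the range of $t$ where $0<|t|<1$, and compact intervals $\Delta_i$ in their interiors. Put $t_i=\max_{\Delta_i'}|t|$ and $u_i=(1-t_i^{2r})^{1/s}$.

Since $\beta=\int_0^1(1-t^{2r})^{1/(2s)}dt$, we can choose these intervals and a number $0<\delta<\min_i\sqrt{u_i}$ so that
$$\sum_i\operatorname{length}(\Delta_i)\,(\sqrt{u_i}-\delta)>(1-\eta)\sigma\beta.$$

Let $\zeta_i$ be smooth, supported in $\Delta_i'$ and equal to $1$ on $\Delta_i$. Let $\mathcal T_i$ be the space of real trigonometric polynomials in $t$, with period $\operatorname{length}(\Delta_i)$, whose angular frequencies lie in $(\sqrt8\,\omega/\sigma)[\delta,\sqrt{u_i}]$. Define $\mathcal G_m$ as the space of the functions $g=\sum_i\zeta_iP_i$, $P_i\in\mathcal T_i$, such that $\int g\,dx=0$. For large $m$,
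$$\dim\mathcal G_m=\frac{\sqrt8\,\omega}{\pi\sigma}\sum_i\operatorname{length}(\Delta_i)(\sqrt{u_i}-\delta)+O(1)\ge(1-\eta)\kappa m^{s/\theta}.$$

**Norms.** Let $\|\cdot\|_i$ be the norm of $\mathbb L^2(\Delta_i,dt)$, and let $G_i=\partial_x^d(\zeta_iP_i)$. By Parseval's identity, $\|P_i^{(l)}\|_i\asymp\omega^l\|P_i\|_i$ for each $l$, and $\|P_i\|_\infty\le C\sqrt\omega\|P_i\|_i$. By periodicity, the $\mathbb L^2$ norms of $P_i^{(l)}$ on $\Delta_i'$ and on $\Delta_i$ are comparable, uniformly in $l$.

The leading term of $G_i$ is $\Lambda^{-d}\zeta_iw^dP_i^{(d)}$, and the other terms are smaller in norm by a factor $O(1/\omega)$. Therefore
$$\|G_i\|\asymp\Lambda^{1/2-d}\omega^d\|P_i\|_i.$$
This yields the stated bounds on $\|g\|$ and $\|g\|_\infty$.

**Energy.** Fix an integer $l$. By (A.1) and $R^2/m\to0$, the function $(N/m)^lG_i$ equals
$$\Lambda^{-d}\Big(-\frac{\sigma^2}{8\omega^2}\Big)^l\zeta_iw^dP_i^{(2l+d)},$$
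up to a remainder of norm $o(1)\|G_i\|$, uniformly in $P_i$. The restriction on the frequencies then gives

$$\|(N/m)^lG_i\|\le(C_0u_i^l+o(1))\|G_i\|,\tag{A.2}$$

where $C_0$ does not depend on $l$.

There is a polynomial $Q$ such that $Q(u)\ge u^s$ on $\mathbb R^+$ and $Q(u)\le u^s+\eta/3$ on $[0,1]$. To obtain it, approximate $u^s$ from above on $[0,2]$ and add a high power of $2u/3$.

Choose $u_i'>u_i$ such that $Q\le u_i^s+2\eta/3$ on $[0,u_i']$. If $2l\ge\deg Q$, then
$$Q(u)\le u_i^s+2\eta/3+C(u/u_i')^{2l},\qquad u\ge0,$$
with $C$ independent of $l$. Taking first $l$ and then $m$ large, we deduce from (A.2) that $\langle Q(N/m)G_i,G_i\rangle\le(u_i^s+\eta)\|G_i\|^2$.

The operator $Q(N/m)$ is a differential operator and the $G_i$ have disjoint supports, so there are no cross terms. Hence
$$m^{-s}\mathcal E(g^{(d)})\le\sum_i(u_i^s+\eta+t_i^{2r})\|G_i\|^2=(1+\eta)\|g^{(d)}\|^2.\qquad\square$$

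### A.3. Proof of Lemma 4.4

Fix a residue $\iota\in\{0,\dots,\sigma-1\}$ and put $y=2\tau(x)^2/\sigma$. For $j\equiv\iota$ modulo $\sigma$, the function $\varphi_j$ is a nonzero multiple of
$$x^\iota e^{-y/2}\,{}_1F_1\Big(-\frac{j-\iota}\sigma;\alpha;y\Big),$$
where $\alpha=1$ in the Laguerre case and $\alpha=\iota+\frac12$ in the Hermite case (see Chapter 5 of [15]).

As $\alpha\ge1/2$, the $i$th term of the series ${}_1F_1(-\mu;\alpha;y)$ has modulus at most $(4y(|\mu|+i))^i/(2i)!$. Split the series at $i=\eta|\mu|$, where $\eta>0$. For bounded $y$ and all $\mu\in\mathbb C$, we obtain
$$|{}_1F_1(-\mu;\alpha;y)|\le\exp\big(2\sqrt{(1+\eta)y|\mu|}\big)+C_\eta.$$
It follows that the entire function
$$W(z)=\int G(x)\,x^\iota e^{-y/2}\,{}_1F_1\Big(-\frac{(\sigma z+\iota)^2-\iota}\sigma;\alpha;y\Big)dx$$
has exponential type at most $\sqrt8A'<\pi$. By hypothesis, it vanishes on $\mathbb N$.

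Carlson's theorem (Section 9.2 in [4]) states that an entire function of exponential type less than $\pi$ which vanishes on $\mathbb N$ is identically zero. Evaluating $W$ at $z=(\sqrt j-\iota)/\sigma$ gives $a_j(G)=0$ for all $j\equiv\iota$. Since $\iota$ is arbitrary, $G=0$. □

## APPENDIX B. SOME INEQUALITIES

### B.1. Discrete Wirtinger Inequality ([8])

If $z_0=z_L=0$, then
$$\sum_{i=0}^{L-1}(z_{i+1}-z_i)^2\ge4\sin^2\Big(\frac\pi{2L}\Big)\sum_{i=0}^{L-1}z_i^2.\tag{B.1}$$

### B.2. Askey and Wainger Bounds ([2])

For an integer $i\ge0$, the functions
$$\ell_{j,(i)}(x)=\Big(\frac{2^{i+1}j!}{(j+i)!}\Big)^{1/2}x^{i/2}\,\mathrm L_{j,(i)}(2x)\,e^{-x},\qquad j\ge0,$$
where $\mathrm L_{j,(i)}$ is the generalized Laguerre polynomial, form an orthonormal basis of $\mathbb L^2(\mathbb R^+)$. The estimates of [2] imply
$$h_j(x)^2\le C(1+|x^2-2j|)^{-1/2},\qquad\ell_{j,(i)}(x)^2\le C_i(j+1)^{-1/2}(1+x^{-1/2}).$$

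The derivative $h_j^{(d)}$ is a combination of the $h_{j+i}$, $|i|\le d$, with coefficients $O((j+1)^{d/2})$. Moreover, $|\ell_j^{(d)}(x)|\le C\sum_{i\le\min(d,j)}((j+1)/x)^{i/2}|\ell_{j-i,(i)}(x)|$ (see (36) and (37) in [5]). Hence

$$h_j^{(d)}(x)^2\le\frac{C(j+1)^d}{(1+|x^2-2j|)^{1/2}},\qquad\ell_j^{(d)}(x)^2\le C(j+1)^{d-1/2}\big(1+x^{-d-1/2}\big).\tag{B.2}$$

### B.3. Mehler and Hille–Hardy Formulas ([15])

The kernel $K_t(x,y)=\sum_je^{-tj}\varphi_j(x)\varphi_j(y)$ equals
$$\frac{e^{t/2}}{\sqrt{2\pi\sinh t}}\exp\Big(-\frac{(x^2+y^2)\cosh t-2xy}{2\sinh t}\Big)\qquad\text{or}\qquad\frac{2e^{-(x+y)\coth(t/2)}}{1-e^{-t}}\,I_0\Big(\frac{2\sqrt{xy}}{\sinh(t/2)}\Big),$$
in the Hermite and Laguerre cases, respectively. The modified Bessel function satisfies $I_0(z)\le e^z$ for $z\ge0$. In both cases, for $0<t\le1$,

$$0\le K_t(x,y)\le\frac Ct\exp\Big(-\frac{(\tau(x)-\tau(y))^2}{3t}\Big).\tag{B.3}$$
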